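\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\prob}{\mathbb P}
\newcommand{\I}{\mathcal I}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Large deviations for twisted Toeplitz matrices]{Large deviations for structured perturbations of\\ tridiagonal twisted Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Small tridiagonal noise spreads the eigenvalues of a non-Hermitian tridiagonal twisted Toeplitz matrix according to a measure $\mu$, the average of the arcsine laws on a moving complex segment. We determine how unlikely it is that this law fails. We assume that the symbol is real-analytic and that the segment sweeps out finitely many sheets diffeomorphically. The noise is complex, has light tails and a bounded density which is bounded below near $0$, and tends to zero subexponentially. Although only $3n-2$ entries are random, the failure probability is $e^{-\Theta(n^2)}$. For a single sheet, regular up to its ends, we prove a full large deviation principle whose rate is a difference of logarithmic energies. For overlapping sheets we find the exact rate of small deviations away from the ends of the sheets. Examples show that this rate is not determined by $\mu$, and that it can be infinite at measures which logarithmic potentials alone would allow.
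\end{abstract}

\maketitle

\section{Introduction}

Let $b,c,d:[0,1]\to\C$ be continuous. The \emph{tridiagonal twisted Toeplitz matrix} with symbol $a(x,z)=c(x)z^{-1}+b(x)+d(x)z$ is the $n\times n$ tridiagonal matrix $T_n(a)$ with entries
\[
(T_n(a))_{j,j}=b(j/n),\qquad (T_n(a))_{j,j+1}=c(j/n),\qquad (T_n(a))_{j+1,j}=d(j/n).
\]
Suppose that $p=cd$ has no zeros, choose a continuous root $q=\sqrt p$, and put
\[
\Psi(x,t)=b(x)+2tq(x),\qquad S_x=\Psi(x,[-1,1]).
\]
The Toeplitz matrices obtained by freezing $x$ have as limiting eigenvalue distribution the arcsine law $\alpha_x$ on $S_x$. For $J\subset[0,1]$ we write
\[
\mu_J=\int_J\alpha_x\,dx,\qquad \Xi_J=\bigcup_{x\in J}S_x,
\]
and we omit the index when $J=[0,1]$.

In the Hermitian case the eigenvalues of $T_n(a)$ follow $\mu$, by the work of Kac, Murdock and Szeg\H{o} \cite{KMS}. For complex symbols $\Xi$ is usually two-dimensional, while in the cases solved by Blaschke and \v{S}tampach \cite{BS} and by Shapiro \cite{Sh} the eigenvalues gather on curves. Noise in all $n^2$ entries leads to the push-forward of Lebesgue measure by the symbol \cite{SV,BPZ,No}; for diagonal noise on quantized tori see \cite{Be}. Giandinoto and Shapiro \cite{GS} introduced the structured model
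\[
R_n(a)=T_n(a)+\sigma_nX_n,
\]
where $X_n$ is tridiagonal with i.i.d.\ entries and $\sigma_n\to0$. They identified $\mu$ as the limit of the normalized eigenvalue-counting measure $\mu_n$ of $R_n(a)$, with an error probability $o(1)$.

In this paper we ask how far this $o(1)$ can be improved, and which spectra appear when the law fails. Call a compact interval $J$ \emph{simple} if $\Psi$ is injective and has non-zero Jacobian on $J\times[-1,1]$. We make two assumptions throughout.

\begin{itemize}
\item[(S)] The functions $b,c,d$ are real-analytic on $[0,1]$, $cd$ has no zeros, and there are points $0=x_0<\dots<x_m=1$ such that every compact subinterval of each $(x_{l-1},x_l)$ is simple.
\item[(N)] The entries on the three diagonals of $X_n$ are independent copies of a variable $X$ whose density on $\C$ is bounded, and bounded away from zero near $0$. Moreover $\sigma_n\to0$, $\log\sigma_n=o(n)$, and $n^{-2}\log\prob(\sigma_n|X|>\delta)\to-\infty$ for every $\delta>0$.
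\end{itemize}

We call the measures $\mu^l=\mu_{[x_{l-1},x_l]}$ the \emph{sheets} of $\mu$. Condition (S) holds for every analytic symbol with $cd>0$ and $\im b$ non-constant: cut at the critical points of $\im b$. For bounded $X$ the tail condition in (N) is automatic. For complex Gaussian $X$ it means $n\sigma_n\to0$.

Our first result gives the optimal order of the error probability. Here $\dist$ is the bounded Lipschitz distance.

\begin{theorem}\label{thm:speed}
Assume \textup{(S)} and \textup{(N)}. There is $C>0$, and for every sufficiently small $\epsilon>0$ there is $\kappa_\epsilon>0$, such that for all large $n$
\[
e^{-C\epsilon^2n^2}\le\prob\bigl(\dist(\mu_n,\mu)>\epsilon\bigr)\le e^{-\kappa_\epsilon n^2}.
\]
\end{theorem}

To state the exact rates, define for a compactly supported positive measure $\nu$
\[
U_\nu(z)=\int\log|z-\zeta|\,d\nu(\zeta),\qquad \Sigma(\nu)=\int U_\nu\,d\nu .
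\]
Write $\nu\prec\lambda$ if $\nu$ and $\lambda$ have the same mass and $U_\nu\le U_\lambda$, with equality outside $\supp\lambda$. Put
\[
\I(\nu\mid\lambda)=\begin{cases}\Sigma(\lambda)-\Sigma(\nu)&\text{if }\nu\prec\lambda,\\ +\infty&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm:ldp}
Assume \textup{(S)} and \textup{(N)}, and let $[0,1]$ be simple. Then $\mu_n$ satisfies a large deviation principle with speed $n^2$ and good rate function $\I(\cdot\mid\mu)$. That is, for weakly closed $\mathcal F$ and weakly open $\mathcal G$,
\begin{align*}
\limsup_n n^{-2}\log\prob(\mu_n\in\mathcal F)&\le-\inf_{\nu\in\mathcal F}\I(\nu\mid\mu),\\
\liminf_n n^{-2}\log\prob(\mu_n\in\mathcal G)&\ge-\inf_{\nu\in\mathcal G}\I(\nu\mid\mu).
\end{align*}
\end{theorem}

When sheets overlap, this formula is no longer correct. For small deviations each sheet moves its own eigenvalues, and different sheets do not repel one another.

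\begin{theorem}\label{thm:sheets}
Assume \textup{(S)} and \textup{(N)}, and let $K\subset\C$ be compact and disjoint from $S_{x_0},\dots,S_{x_m}$. There is $\eta=\eta(a,K)>0$ with the following property. Let $\nu$ be a compactly supported probability measure such that $w=U_\mu-U_\nu$ vanishes outside $K$ and $0\le w<\eta$. Then
\[
\lim_{\epsilon\to0}\limsup_n n^{-2}\log\prob\bigl(\dist(\mu_n,\nu)<\epsilon\bigr)=-\I_a(\nu),
\]
and the same holds with $\liminf$, where
\[
\I_a(\nu)=\inf\Bigl\{\sum_{l=1}^m\I(\nu^l\mid\mu^l):\ \nu=\nu^1+\dots+\nu^m\Bigr\}.
\]
If $\nu$ has no decomposition with all $\nu^l\prec\mu^l$, then it is not a subsequential limiting eigenvalue distribution of $T_n(a)+E_n$ for any tridiagonal $E_n$ with $\|E_n\|\to0$.
\end{theorem}

The closest earlier results known to us are of two kinds. First, Shapiro \cite[Theorem 1.3]{Sh} proved for unperturbed matrices that every subsequential limit satisfies $\nu\prec\mu$. Section~\ref{sec:ex} shows that, for perturbed matrices, this condition is sufficient when $[0,1]$ is simple but not in general. Second, rates involving $-\Sigma$ occur for the Ginibre ensemble \cite{BZ} and for zeros of Gaussian polynomials \cite{ZZ}, where the joint density of the points is explicit.

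We have no such density here. Its replacement is Theorem~\ref{thm:inverse}, which inverts the differential of the map from the entries to the characteristic polynomial with subexponential loss. That map is onto, by a theorem of Friedland \cite{Fr}, but we need to know how small the perturbation can be taken.

\begin{remark}
Some assumptions on the noise are necessary. If $[0,1]$ is simple, then by Lemma~\ref{lem:adiabatic} the eigenvalue distribution of $T_n(a)$ stays away from $\mu$. So if $X$ has an atom at $0$, the failure probability is at least $e^{-O(n)}$. For the same reason \cite[Theorem 1.1]{GS}, stated there for all $\sigma_n\to0$, needs a lower bound on $\sigma_n$; its proof treats a set containing $\Xi$ as having zero area. We do not use that theorem.
\end{remark}

Section~\ref{sec:prel} studies the distribution of the characteristic polynomial. The three theorems are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:ex} contains the examples.

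\section{Preliminary results}\label{sec:prel}

The characteristic polynomial of a tridiagonal matrix depends only on
\[
y=(b_1,\dots,b_n,p_1,\dots,p_{n-1})\in\C^{2n-1},
\]
where the $b_j$ are the diagonal entries and $p_j$ is the product of the entries $(j,j+1)$ and $(j+1,j)$. Denote this monic polynomial by $D=D_y$ and its normalized root-counting measure by $\mu_y$. The unperturbed point $y^0$ has $b_j=b(s_j)$ and $p_j=p(s_j)$, where $s_j=j/n$. In this section and in the proof of Theorem~\ref{thm:ldp} we allow, more generally, any grid $s_j=s_0+jh$ with $s_0\to0$ and $nh\to1$. This will cover principal blocks.

Our plan is to show that, at speed $n^2$, the polynomial $D_y$ is uniformly distributed among the polynomials within its reach, and then to exhibit enough of these.

Let $\mathcal B_n$ be the open polydisc of radius $\delta_n\to0$ about $y^0$. By (N), we may let $\delta_n$ decrease so slowly that $\sigma_n\le\delta_n^2$ and that the event $\mathcal E_n$, on which all entries of $\sigma_nX_n$ have modulus at most $\delta_n^2$, satisfies
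\begin{equation}\label{eq:tail}
n^{-2}\log\prob(\mathcal E_n^c)\to-\infty .
\end{equation}
Any slower sequence will also do. On $\mathcal E_n$ we have $y\in\mathcal B_n$ for large $n$. Fix a closed disc $B$ whose interior contains $\Xi$ and the roots of all $D_y$, $y\in\mathcal B_n$. We write $A\lesssim A'$ if $A\le e^{o(n)}A'$ uniformly in $y\in\mathcal B_n$ and in all indices, and $A\approx A'$ if also $A'\lesssim A$.

We use standard facts on potentials \cite{ST}. Weak convergence of measures on $B$ implies $L^1_{\rm loc}$ convergence of their potentials. An inequality between potentials which holds a.e.\ on an open set holds everywhere on it. The functional $\Sigma$ is upper semicontinuous, and it is negative on non-zero signed measures of mass zero and finite energy. Hence, if $\nu,\lambda$ have equal mass, $U_\lambda$ is continuous and $U_\nu\le U_\lambda$, then
\begin{equation}\label{eq:energy}
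\Sigma(\lambda)-\Sigma(\nu)=\int(U_\lambda-U_\nu)\,d(\lambda+\nu)\ge0,
\end{equation}
with equality only for $\nu=\lambda$. It follows that $\{\nu:\nu\prec\mu\}$ is compact and that $\I(\cdot\mid\mu)$ is a good rate function which vanishes only at $\mu$.

With $p_0=p(s_0)$, introduce the transfer matrices
\[
A_j(z)=\begin{pmatrix}z-b_j&-p_{j-1}\\1&0\end{pmatrix},\qquad M_{ji}=A_j\cdots A_{i+1}\quad(0\le i\le j\le n).
\]
For $J=[s,t]$ let $M_J=M_{\lfloor nt\rfloor,\lfloor ns\rfloor}$. Then $D_J=e_1^TM_Je_1$ is the characteristic polynomial of the corresponding principal block. Let $\xi_\pm(x,z)$ be the roots of $\xi^2-(z-b(x))\xi+p(x)$, and put
\[
\gamma(x,z)=U_{\alpha_x}(z)=\log\max|\xi_\pm(x,z)|,\qquad V(x)=\begin{pmatrix}\xi_+&\xi_-\\1&1\end{pmatrix}.
\]
The function $\gamma$ is continuous. The next lemma is a uniform version of estimates in \cite[Lemma 2.2]{GS} and \cite[Section 2]{Sh}.

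\begin{lemma}\label{lem:growth}
\textup{(i)} $\|M_{ji}(z)\|\lesssim\exp\bigl(n\int_{i/n}^{j/n}\gamma(x,z)\,dx\bigr)$, locally uniformly in $z\in\C$.

\textup{(ii)} $|D_J(z)|\approx\exp(nU_{\mu_J}(z))$, locally uniformly in $z\notin\Xi_J$.

Consequently every subsequential limit $\nu$ of measures $\mu_y$, $y\in\mathcal B_n$, satisfies $\nu\prec\mu$.
\end{lemma}

\begin{proof}
By Schur triangularization, the $k$-th power of a frozen transfer matrix has norm at most $Cke^{k\gamma}$. For fixed $k$, a product of $k$ consecutive $A_j$ differs from such a power by $o(1)$. This gives (i) up to a factor $(2Ck)^{n/k}$, and $k$ is arbitrary.

In (ii) we can label the roots so that $|\xi_+|-|\xi_-|$ is bounded below on $J$. We have $V(s_j)^{-1}A_jV(s_{j-1})=\diag(\xi_+,\xi_-)+o(1)$. These matrices preserve the cone $\{(u,v):|v|\le|u|\}$, and on it they multiply $|u|$ by $|\xi_+|+o(1)$. The initial vector $V^{-1}e_1=(1,-1)^T/(\xi_+-\xi_-)$ lies in the cone. At the last step $|D_J|=|\xi_+u+\xi_-v|$ is comparable to $|u|$.
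\end{proof}

Let $\mathcal P_n$ be the space of polynomials of degree less than $n$. On $\mathcal P_n$, and on the monic polynomials of degree $n$, let $\vol$ be Lebesgue measure in the coefficients. Put
\[
\|f\|_\lambda=\max_B|f|e^{-nU_\lambda}.
\]
The following is the usual Coulomb gas computation; compare \cite{BZ,ZZ}.

\begin{lemma}\label{lem:volume}
\textup{(i)} Let $\mathcal A_n$ be Borel sets of monic polynomials of degree $n$ with roots in $B$. If all subsequential limits of their root measures lie in a closed set $\mathcal F$ of probability measures on $B$, then $\limsup n^{-2}\log\vol\mathcal A_n\le\sup_{\mathcal F}\Sigma$.

\textup{(ii)} If a probability measure $\lambda$ on $B$ has a density in $L^{3/2}$, then
\[
\vol\{f\in\mathcal P_n:\|f\|_\lambda\le1\}=e^{n^2\Sigma(\lambda)+o(n^2)}.
\]
\end{lemma}

\begin{proof}
In terms of the roots, $\vol$ has density $\frac1{n!}\prod_{i\ne j}|z_i-z_j|$. Let $\Sigma_L$ be the continuous functional with kernel $\max(\log|z-\zeta|,-L)$. The product is at most $e^{n^2\Sigma_L+nL}$, with $\Sigma_L$ evaluated at the root measure. By compactness $\sup_{\mathcal F}\Sigma_L\downarrow\sup_{\mathcal F}\Sigma$ as $L\to\infty$. This proves (i).

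Evaluation at $z_1,\dots,z_n\in B$ bounds the volume in (ii) by
\[
\pi^n\exp\Bigl(2n\sum_iU_\lambda(z_i)-\sum_{i\neq j}\log|z_i-z_j|\Bigr).
\]
The exponent has mean $(n^2+n)\Sigma(\lambda)$ under $\lambda^{\otimes n}$, which gives the upper bound. Conversely, $U_\lambda$ is continuous. By Hartogs' lemma, monic $P$ with root measure in a small neighbourhood of $\lambda$ satisfy $\|P\|_\lambda\le e^{\epsilon n}$. This neighbourhood has probability $1-o(1)$ under $\lambda^{\otimes n}$. Jensen's inequality for the conditioned measure shows that such $P$ fill a volume at least $e^{n^2\Sigma(\lambda)-o(n^2)}$. Subtract one of them from the others, divide by $2e^{\epsilon n}$, and let $\epsilon\to0$.
\end{proof}

\emph{For the rest of this section $[0,1]$ is simple.} Then $\Psi$ is bi-Lipschitz, the interior of $\Xi$ is $\Omega=\Psi((0,1)\times(-1,1))$, and $\mu$ has the density
\begin{equation}\label{eq:rho}
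\rho(\Psi(x,t))=\frac1{\pi\sqrt{1-t^2}\,|\operatorname{Jac}\Psi(x,t)|},
\end{equation}
which lies in $L^{3/2}$. Let $L_y:\C^{2n-1}\to\mathcal P_n$ be the differential of $y\mapsto D_y$. Our main technical result is the following.

\begin{theorem}\label{thm:inverse}
For $y\in\mathcal B_n$ and all $v$ we have $\|L_yv\|_\mu\lesssim|v|$. Conversely, every $f\in\mathcal P_n$ equals $L_yv$ for some $v$ with $|v|\lesssim\|f\|_\mu$.
\end{theorem}

Put $r_j=M_{j0}e_1$ and $\ell_j=e_1^TM_{nj}$, so that $D=\ell_jr_j$ for $0\le j\le n$. For a constant $2\times2$ matrix $H$ define the polynomial $[H]_j=\ell_jHr_j$. The matrix units satisfy
\begin{equation}\label{eq:units}
E_{11}=E_{12}A_j(z)=-p_{j-1}^{-1}A_j(z)E_{21},\qquad E_{12}=-p_{j-1}^{-1}A_j(z)E_{22}.
\end{equation}
Differentiating $D=\ell_jA_jr_{j-1}$ therefore gives
\begin{equation}\label{eq:brackets}
[E_{12}]_j=-\partial_{b_j}D,\qquad [E_{21}]_j=p_j\partial_{b_{j+1}}D,\qquad [E_{22}]_j=p_j\partial_{p_j}D,
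\end{equation}
where a right-hand side is $0$ if the variable of differentiation is not a coordinate of $y$. Also $[E_{11}]_j=D-[E_{22}]_j$. On the span of these polynomials define the norm
\[
N(g)=\min\Bigl\{\sum_j\|H_j\|:\ g=\sum_{j=0}^n[H_j]_j\Bigr\},
\]
and let $N=\infty$ elsewhere. Let $\Phi=(\phi_\beta)$ be the vector of all $4(n+1)$ brackets of matrix units.

\begin{lemma}\label{lem:division}
Uniformly in $\zeta\in B$, we have $|\Phi(\zeta)|\approx e^{nU_\mu(\zeta)}$, and
\[
N\Bigl(\frac{g}{z-\zeta}\Bigr)\lesssim N(g)\qquad\text{whenever }g(\zeta)=0 .
\]
\end{lemma}

\begin{proof}
In this proof $r_j,\ell_j,M_{ji}$ without an argument are evaluated at $\zeta$, while brackets remain polynomials in $z$. Put $\Theta_j=\exp(n\int_0^{j/n}\gamma(x,\zeta)\,dx)$. We claim that for some $k=k(\zeta)$
\begin{equation}\label{eq:peak}
|r_j|\approx\Theta_j\quad(j\le k),\qquad |\ell_j|\approx\Theta_n/\Theta_j\quad(j\ge k).
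\end{equation}
By Lemma~\ref{lem:growth}(i), it suffices to prove the lower bounds for $j=k$. Given $\zeta_0$, choose $x_*$ such that $\zeta_0\notin S_x$ for $x\ne x_*$. Put $k=\lfloor nx_*\rfloor$ and fix $\tau>0$. For $\zeta$ near $\zeta_0$, Lemma~\ref{lem:growth}(ii) applies to $[0,x_*-\tau]$ and $[x_*+\tau,1]$, when these are non-empty. The remaining factors have bounded inverses, so the lower bounds hold up to $e^{C\tau n}$. Since $B$ is compact and $\tau$ is arbitrary, \eqref{eq:peak} follows. The estimate for $|\Phi|^2=\sum_j|\ell_j|^2|r_j|^2$ follows as well.

Write $g\sim g'$ if $(g-g')/(z-\zeta)$ is a polynomial with $N\lesssim1$. Given $H$ at the site $j$, define its \emph{transport} by $H^{(j)}=H$ and $H^{(i)}A_i(\zeta)=A_i(\zeta)H^{(i-1)}$. Since $A_i(z)=A_i(\zeta)+(z-\zeta)E_{11}$, formula \eqref{eq:units} gives an identity of Christoffel--Darboux type:
\begin{align*}
\frac{[H^{(i)}]_i-[H^{(i-1)}]_{i-1}}{z-\zeta}
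&=\ell_i(z)\bigl(H^{(i)}E_{11}-E_{11}H^{(i-1)}\bigr)r_{i-1}(z)\\
&=[H^{(i)}E_{12}]_i+p_{i-1}^{-1}[E_{21}H^{(i-1)}]_{i-1}.
\end{align*}
Thus $[H]_j\sim[H^{(i)}]_i$ if the transport has norm $\lesssim1$ at all sites from $j$ to $i$.

Let $j\le k$ and $\|H\|\lesssim1$. Suppose first that $Hr_j=0$. Then $H=ur_j^\perp$ with $|u|\lesssim\Theta_j^{-1}$, where $r^\perp$ is the row vector $\det(r,\cdot)$. For $i\le j$,
\[
H^{(i)}=M_{ji}^{-1}HM_{ji}=(\operatorname{adj}M_{ji})\,u\,r_i^\perp .
\]
A $2\times2$ matrix and its adjugate have equal norms, so $\|H^{(i)}\|\lesssim(\Theta_j/\Theta_i)\Theta_j^{-1}\Theta_i=1$. Moreover $H^{(0)}$ annihilates $r_0(z)=e_1$ for every $z$. Hence $[H]_j\sim[H^{(0)}]_0=0$.

For general $H$ put $\pi_i=|r_k|^{-2}r_k^*M_{ki}$. Then $\pi_ir_i=1$ and $|\pi_i|\lesssim\Theta_i^{-1}$ for $i\le k$. Split
\begin{equation}\label{eq:split}
H=H(I-r_j\pi_j)+Hr_j\pi_j .
\end{equation}
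The first term annihilates $r_j$. The transport of the second to a site $i\in[j,k]$ is $M_{ij}Hr_j\pi_i$, which has norm $\lesssim1$. So $[H]_j\sim[H']_k$ with $\|H'\|\lesssim1$.

Transposing and reversing the order of the factors gives the same statements for $j\ge k$. Namely, $[H]_j\sim0$ if $\ell_jH=0$, and in general $[H]_j\sim[H']_k$ with $\|H'\|\lesssim1$.

Now let $N(g)\le1$ and $g(\zeta)=0$. Summing over $j$, we get $g\sim[H]_k$ with $\|H\|\lesssim1$ and $\ell_kHr_k=0$. In \eqref{eq:split} with $j=k$, the first term annihilates $r_k$ and the second is annihilated by $\ell_k$. Therefore $g\sim0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
The first assertion follows from \eqref{eq:brackets} and the bound on $\Phi$. For the second we use a weighted Cauchy kernel, in the spirit of \cite{BA}. Let $\|f\|_\mu\le1$ and
\[
F_\zeta(z)=\sum_\beta c_\beta(\zeta)\phi_\beta(z),\qquad c_\beta=f\,\overline{\phi_\beta}/|\Phi|^2 .
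\]
Cauchy's estimate on discs of radius $1/n$ and Lemma~\ref{lem:growth}(i) give $|\Phi'|\lesssim e^{nU_\mu}$. Hence $N(F_\zeta)\lesssim1$ and $N(\bar\partial_\zeta F_\zeta)\lesssim1$ on $B$. We have $\sum c_\beta\phi_\beta=f$, and so $\sum(\bar\partial c_\beta)\phi_\beta=0$. Apply the Cauchy--Pompeiu formula to $\zeta\mapsto F_\zeta(z)$ at the point $\zeta=z$ inside $B$:
\[
f(z)=\frac1{2\pi i}\oint_{\partial B}\frac{F_\zeta(z)-\frac{f(\zeta)}{D(\zeta)}D(z)}{\zeta-z}\,d\zeta-\frac1\pi\int_B\frac{\bar\partial_\zeta F_\zeta(z)}{\zeta-z}\,dA(\zeta).
\]
The term we inserted in the first integral contributes zero, since it is holomorphic in $\zeta$ outside $B$ and is $O(\zeta^{-2})$. On $\partial B$ we have $|f/D|\lesssim1$, by Lemma~\ref{lem:growth}(ii). So both numerators are polynomials in $z$ which vanish at $z=\zeta$ and have $N\lesssim1$. Lemma~\ref{lem:division} gives $N(f)\lesssim1$. By \eqref{eq:brackets}, $f=L_yv+tD$ with $|v|\lesssim1$ and $t\in\C$. Comparing degrees shows that $t=0$.
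\end{proof}

We can now describe the law of the characteristic polynomial.

\begin{lemma}\label{lem:uniform}
For Borel sets $\mathcal A_n$ of monic polynomials of degree $n$,
\begin{equation}\label{eq:uniform}
\prob(\mathcal E_n,\ D_y\in\mathcal A_n)\le e^{-n^2\Sigma(\mu)+o(n^2)}\vol\mathcal A_n .
\end{equation}
Suppose that $\|P-D_{y^0}\|_\mu\le e^{-\kappa n}$ for all $P\in\mathcal A_n$, with $\kappa>0$ fixed. Then for large $n$ every $P\in\mathcal A_n$ equals $D_y$ for some $y\in\mathcal B_n$, and \eqref{eq:uniform} also holds with the inequality reversed.
\end{lemma}

\begin{proof}
The coordinates of $y$ are independent, and $p_j=(c(s_j)+\sigma_nX')(d(s_j)+\sigma_nX'')$ with independent copies $X',X''$ of $X$. Conditioning on $X''$ shows that the law of $y$, restricted to $\mathcal E_n$, has density at most $(C/\sigma_n)^{4n}=e^{o(n^2)}$. It also shows that, for large $n$, this density is at least $1$ on a ball $|y-y^0|\le2\kappa_0\sigma_n$, with $\kappa_0>0$ fixed.

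We apply the coarea formula, whose Jacobian is $\det(L_yL_y^*)$. The image of the unit ball under $L_y$ has volume $\frac{\pi^n}{n!}\det(L_yL_y^*)$. By Theorem~\ref{thm:inverse}, it lies between two multiples $e^{\pm o(n)}$ of the unit ball of $\|\cdot\|_\mu$. So Lemma~\ref{lem:volume}(ii) gives
\[
\det(L_yL_y^*)=e^{n^2\Sigma(\mu)+o(n^2)}\qquad\text{uniformly on }\mathcal B_n .
\]

It remains to estimate the volumes of the fibres $Z_P=\{y\in\mathcal B_n:D_y=P\}$, which are complex manifolds of dimension $n-1$. By Wirtinger's theorem \cite{Ch}, the volume of $Z_P$ is the sum of the volumes, with multiplicity, of its projections to the coordinate $(n-1)$-planes. There are fewer than $4^n$ such planes. By B\'ezout's theorem the multiplicity is at most $n^n$ a.e. So the volume is at most $e^{o(n^2)}$, which proves \eqref{eq:uniform}.

Under the additional hypothesis, solve
\[
\dot y=L_y^*(L_yL_y^*)^{-1}(P-D_{y^0}),\qquad y(0)=y^0 .
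\]
The right-hand side is the shortest preimage of $P-D_{y^0}$, so it is $\lesssim e^{-\kappa n}$ on $\mathcal B_n$. Since $\log\sigma_n=o(n)$, the solution exists up to time $1$ and $|y(1)-y^0|\le\kappa_0\sigma_n$. By construction $D_{y(1)}=P$. Lelong's theorem \cite{Ch} states that a $k$-dimensional analytic subset of a ball of radius $s$ which contains the centre has volume at least $(\pi s^2)^k/k!$. Thus the part of $Z_P$ within $\kappa_0\sigma_n$ of $y(1)$ has volume at least $e^{-o(n^2)}$. This gives the reverse inequality.
\end{proof}

The next three lemmas produce polynomials which are exponentially close to $D_{y^0}$ but have very different roots. The first is the only place where analyticity is essential. Its proof follows Neishtadt's iteration \cite{Ne}. For a class of Schr\"odinger symbols the exact exponent is computed in \cite{Sh}.

\begin{lemma}\label{lem:adiabatic}
On each compact subset of $\Omega$ we have $|D_{y^0}|\le e^{n(U_\mu-\kappa)}$ for some $\kappa>0$ and all large $n$.
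\end{lemma}

\begin{proof}
It suffices to treat $z$ near a point $z_*=\Psi(x_*,t_*)\in\Omega$. Near $(x_*,z_*)$ write $z=b(x)+2q(x)\cos\theta$, with $\theta(x,z)$ holomorphic and $\theta(x_*,z_*)\in(0,\pi)$. The roots $\xi_\pm=qe^{\pm i\theta}$ are then holomorphic and distinct on a small complex disc $|x-x_*|\le4\tau$. At $(x_*,z_*)$ the derivative $\theta_x=\Psi_x/(\Psi_t\sin\theta)$ is not real, because $\operatorname{Jac}\Psi\ne0$. So $\im\theta(\cdot,z_*)$ changes sign at $x_*$. With $J=[x_*-\tau,x_*+\tau]$ it follows that, for some $\kappa_1>0$ and all $z$ near $z_*$,
\begin{equation}\label{eq:exchange}
\max_\pm\int_J\log|\xi_\pm|\,dx\le\int_J\gamma\,dx-\kappa_1 .
\end{equation}

At $y^0$ we have $A_j=A(s_j)$, where $A(x)$ has rows $(z-b(x),-p(x-h))$ and $(1,0)$. On $|x-x_*|\le3\tau$,
\[
V(x)^{-1}A(x)V(x-h)=\Lambda(x)+F(x),
\]
where $\Lambda=\diag(\xi_+,\xi_-)+O(h)$ is diagonal and $F$ is off-diagonal with entries at most $\epsilon=O(h)$. Let $Y=O(\epsilon)$ be the off-diagonal solution of $Y\Lambda-\Lambda Y=F$. Then
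\[
(I+Y(x))^{-1}(\Lambda+F)(I+Y(x-h))=\Lambda+\Lambda\bigl(Y(x-h)-Y(x)\bigr)+O(\epsilon^2).
\]
Shrink the radius by $(L+1)h$. By Cauchy's estimate the new error is at most $C\epsilon/L+C\epsilon^2\le\epsilon/2$, for a large constant $L$ and small $h$. Absorb its diagonal part into $\Lambda$ and repeat. The corrections sum to $O(h)$, so the constants remain uniform.

After $\lfloor\tau/((L+1)h)\rfloor$ steps we have $F=O(e^{-\kappa_2n})$ on $|x-x_*|\le2\tau$, with $\kappa_2>0$. The total change of basis and its inverse are bounded. Multiplying over $J$ gives
\[
\|M_J\|\lesssim\max_\pm e^{n\int_J\log|\xi_\pm|}+e^{-\kappa_2n}e^{n\int_J\gamma}.
\]
Now use \eqref{eq:exchange}, and Lemma~\ref{lem:growth}(i) outside $J$.
\end{proof}

Call $\nu\prec\mu$ \emph{regular} if $U_\mu-U_\nu\in C_c^\infty(\Omega)$.

\begin{lemma}\label{lem:dbar}
If $\nu$ is regular, there are $\kappa>0$ and, for large $n$, monic $P_n$ of degree $n$ such that $\|P_n-D_{y^0}\|_\mu\le e^{-\kappa n}$ and $\|P_n\|_\nu\lesssim1$.
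\end{lemma}

\begin{proof}
H\"ormander's theorem \cite[Theorem 4.4.2]{Ho} gives, for subharmonic $\varphi$ on $\C$, a solution of $\bar\partial u=g$ with
\[
\int|u|^2e^{-\varphi}(1+|z|^2)^{-2}\,dA\le\int|g|^2e^{-\varphi}\,dA .
\]
Choose $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $\supp(U_\mu-U_\nu)$, and take $g=D_{y^0}\bar\partial\chi$ and $\varphi=2(n-1)U_\nu$. On $\supp g$ we have $U_\nu=U_\mu$. By Lemma~\ref{lem:adiabatic} on $\supp\chi$, the right-hand side is $O(e^{-2\kappa n})$.

Outside $\Xi$ the function $u$ is holomorphic, and convergence of the integral forces $u=O(|z|^{n-1})$ at infinity. On the disc $B'$ of radius $1/n$ about $z$, the Cauchy--Pompeiu formula gives $|u(z)|\le Cn\|u\|_{L^2(B')}+C\sup_{B'}|g|$. Since $U_\nu$ is continuous, $\|u\|_\mu\le\|u\|_\nu\lesssim e^{-\kappa n}$.

The function $P_n=(1-\chi)D_{y^0}+u$ is entire, and hence is a monic polynomial of degree $n$. The first bound, with $\kappa/2$, follows from $P_n-D_{y^0}=u-\chi D_{y^0}$. The second holds because $U_\nu=U_\mu$ wherever $\chi\neq1$.
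\end{proof}

\begin{lemma}\label{lem:approx}
Every $\nu\prec\mu$ is a weak limit of regular measures $\nu_k$ with $\liminf\Sigma(\nu_k)\ge\Sigma(\nu)$.
\end{lemma}

\begin{proof}
Let $w=U_\mu-U_\nu\ge0$. It is lower semicontinuous and vanishes off $\Xi$, so it vanishes on $\partial\Xi$. Let $s(z)$ be the distance to $\C\setminus\Xi$, and put $\beta(\Psi(x,t))=1-|t|$. Then $\beta$ is Lipschitz, $s\le C\beta$, and $\rho$ is comparable to $\beta^{-1/2}$. From \eqref{eq:rho} we obtain
\begin{align}
\rho(z')&\le\bigl(1+C|z-z'|/s(z)\bigr)\rho(z)&&\text{if }|z-z'|\le s(z)/2,\label{eq:slow}\\
\mu\{|z-z_0|\le u\}&\le Cu^2(u+\beta(z_0))^{-1/2}&&\text{if }z_0\in\Xi.\label{eq:mass}
\end{align}

Let $\phi_r$ be a radial mollifier supported in $|z|\le r$. Let $0\le\chi_r\le1$ be smooth, equal to $0$ where $s\le2r$ and to $1$ where $s\ge5r$, with derivatives of order $i$ bounded by $Cr^{-i}$ for $i=1,2$. Put $w_r=\chi_r\cdot(w*\phi_r)$.

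Suppose $2r\le s(z)\le5r$, and let $z_0\in\partial\Xi$ be nearest to $z$. We have $w(z_0)=0$ and $\Delta w\le2\pi\mu$. By Jensen's formula and \eqref{eq:mass}, the mean of $w$ on each circle about $z_0$ of radius at most $6r$ is at most $Cr^2(r+\beta(z_0))^{-1/2}\le Cr^2\rho(z)$. As $w\ge0$, this gives $w*\phi_r\le Cr^2\rho$ and $|\nabla(w*\phi_r)|\le Cr\rho$ at $z$. Together with \eqref{eq:slow}, we get
\[
\frac1{2\pi}\Delta w_r\le\Bigl(1+C\frac rs\mathbf 1_{\{s\ge2r\}}\Bigr)\rho\qquad\text{on }\Omega.
\]
The sum of $\frac rs\mathbf 1_{\{s\ge2r\}}$ over dyadic $r$ is at most $1$. Therefore
\[
W_k=\frac1{k+C}\sum_{i=k+1}^{2k}w_{2^{-i}}
\]
satisfies $\Delta W_k\le2\pi\mu$, and $\nu_k=\mu-\frac1{2\pi}\Delta W_k$ is regular. Since $W_k\to w$ in $L^1$, we have $\nu_k\to\nu$.

Finally $U_\nu*\phi_r\ge U_\nu$ and $U_\mu$ is continuous, so $U_{\nu_k}\ge U_\nu-o(1)$ uniformly. Hence
\[
\Sigma(\nu_k)\ge\int U_\nu\,d\nu_k-o(1)=\int U_{\nu_k}\,d\nu-o(1)\ge\Sigma(\nu)-o(1).\qedhere
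\]
\end{proof}

\section{Proof of Theorems \ref{thm:speed}, \ref{thm:ldp} and \ref{thm:sheets}}\label{sec:proofs}

We begin with the case of one sheet, from which the other two theorems will be deduced.

\begin{proof}[Proof of Theorem~\ref{thm:ldp}]
Let $\mathcal F$ be closed, and let $\mathcal A_n=\{D_y:y\in\mathcal B_n,\ \mu_y\in\mathcal F\}$. By Lemma~\ref{lem:growth}, all limits of the root measures lie in $\mathcal F\cap\{\nu\prec\mu\}$. The upper bound follows from \eqref{eq:tail}, \eqref{eq:uniform} and Lemma~\ref{lem:volume}(i).

For the lower bound, Lemma~\ref{lem:approx} allows us to consider only regular $\nu\in\mathcal G$. The set
\[
\mathcal F=\{\lambda\prec\mu:\ U_\lambda\le U_\nu,\ \lambda\notin\mathcal G\}
\]
is compact and does not contain $\nu$. By \eqref{eq:energy} and upper semicontinuity, $\sup_{\mathcal F}\Sigma\le\Sigma(\nu)-3\epsilon$ for all small $\epsilon>0$. With $P_n$ from Lemma~\ref{lem:dbar}, put
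\[
\mathcal A_n=\{P_n+f:\ f\in\mathcal P_n,\ \|f\|_\nu\le e^{-\epsilon n}\}.
\]
By Lemma~\ref{lem:volume}(ii), $\vol\mathcal A_n=e^{n^2(\Sigma(\nu)-2\epsilon)+o(n^2)}$. Since $\|f\|_\mu\le\|f\|_\nu$, the second part of Lemma~\ref{lem:uniform} applies to $\mathcal A_n$. In particular every limit $\lambda$ of its root measures satisfies $\lambda\prec\mu$. It also satisfies $U_\lambda\le U_\nu$, because $\|P_n+f\|_\nu\lesssim1$.

By Lemma~\ref{lem:volume}(i), the polynomials in $\mathcal A_n$ whose root measure is not in $\mathcal G$ therefore fill a vanishing fraction of the volume. Lemma~\ref{lem:uniform}, applied to the remaining ones, gives
\[
\liminf_n n^{-2}\log\prob(\mu_n\in\mathcal G)\ge\Sigma(\nu)-\Sigma(\mu)-2\epsilon .
\]
Let $\epsilon\to0$.
\end{proof}

We return to a general symbol satisfying (S). For small $\tau>0$ put
\[
J_l=[x_{l-1}+\tau,x_l-\tau],\qquad N_\tau=\{x\in[0,1]:\min_l|x-x_l|\le\tau\},\qquad\Gamma_\tau=\Xi_{N_\tau}.
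\]
Let $\lambda_{n,l}$ be the root-counting measure of $D_{J_l}$, normalized to have mass $|J_l|$. After an affine change of $x$, Theorem~\ref{thm:ldp} applies to each of these blocks. They are independent and have sizes $|J_l|n+O(1)$, and $\Sigma$ is quadratic. Hence
\begin{equation}\label{eq:blocks}
(\lambda_{n,l})_{l=1}^m\text{ satisfies a large deviation principle with rate }\sum_l\I(\lambda_l\mid\mu_{J_l}),
\end{equation}
again with speed $n^2$. The following lemma compares the whole matrix with its blocks.

\begin{lemma}\label{lem:add}
Let $K$ be as in Theorem~\ref{thm:sheets}. There are $\tau_0,\eta>0$ such that for $\tau\le\tau_0$ we have $K\cap\Gamma_\tau=\emptyset$ and the following holds. Suppose that, along a subsequence of points $y\in\mathcal B_n$, we have $\mu_y\to\lambda$ and $\lambda_{n,l}\to\lambda_l$ for all $l$. Put $W=U_\mu-U_\lambda$ and $w_l=U_{\mu_{J_l}}-U_{\lambda_l}$. If one of the functions $W$ and $\sum_lw_l$ vanishes outside $K$ and is less than $\eta$ on $K$, then they are equal outside $\Gamma_\tau$.
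\end{lemma}

\begin{proof}
Let $\tau'>\tau$ be small and $z\notin\Gamma_{\tau'}$. The intervals $J_l$ and the components $J'$ of $N_{\tau'}$ form a chain covering $[0,1]$. Consecutive members overlap in intervals $Q$ of length $\tau'-\tau$. Put
\[
G(z)=\min_Q\int_Q\bigl(2\gamma(x,z)-\log|p(x)|\bigr)\,dx .
\]
This is positive, since the integrand equals $\bigl|\log|\xi_+/\xi_-|\bigr|$. In $D=e_1^TM_{n0}e_1$ substitute, for every $Q$, the identity
\[
M_Q=\frac{M_Qe_1e_1^TM_Q}{D_Q}+\frac{\det M_Q}{D_Q}E_{22}.
\]
By Lemma~\ref{lem:growth}, the two terms have norms $\lesssim e^{n\int_Q\gamma}$ and $\lesssim e^{n\int_Q\gamma-nG}$ respectively. Consequently
\[
\Bigl|D-\frac{\prod_lD_{J_l}\prod_{J'}D_{J'}}{\prod_QD_Q}\Bigr|\lesssim e^{n(U_\mu(z)-G(z))}.
\]
Lemma~\ref{lem:growth}(ii) determines the size of every $D_{J'}$ and $D_Q$. Pass to a subsequence along which the potentials converge a.e. We obtain
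\begin{equation}\label{eq:min}
\min(W,G)=\min\Bigl(\sum_lw_l,\ G\Bigr)\qquad\text{a.e. outside }\Gamma_{\tau'}.
\end{equation}

Choose $\tau_0$ small with $K\cap\Gamma_{2\tau_0}=\emptyset$, and let $\eta=\min_KG$ for $(\tau,\tau')=(\tau_0,2\tau_0)$. Decreasing $\tau$ only increases $G$. On $K$ apply \eqref{eq:min} with $\tau'=2\tau_0$, and outside $K$ apply it along a sequence $\tau'\downarrow\tau$. This gives $W=\sum w_l$ a.e., and hence everywhere, outside $\Gamma_\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sheets}]
Take $\tau_0,\eta$ from Lemma~\ref{lem:add}, and let $\tau\le\tau_0$. Note that $\mu^l=\mu_{J_l}$ on the neighbourhood $\C\setminus\Gamma_\tau$ of $K$.

We start with the upper bound. Suppose that $\mu_y\to\nu$ and $\lambda_{n,l}\to\lambda_l$ along a subsequence of points $y\in\mathcal B_n$. Then $\lambda_l\prec\mu_{J_l}$ by Lemma~\ref{lem:growth}, and $\sum w_l=w$ outside $\Gamma_\tau$ by Lemma~\ref{lem:add}. So each $w_l\ge0$ vanishes outside $K\cup\Gamma_\tau$. Put
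\[
\nu^l=\mu^l-\tfrac1{2\pi}\Delta(w_l\mathbf 1_K).
\]
This equals $\lambda_l$ outside $\Gamma_\tau$ and $\mu^l$ outside $K$, so it is a positive measure. Moreover $\nu^l\prec\mu^l$ and $\sum\nu^l=\nu$. Since $\delta_n$ may tend to zero arbitrarily slowly, this proves the last assertion of the theorem. By \eqref{eq:energy},
\[
\sum_l\I(\lambda_l\mid\mu_{J_l})\ge\sum_l\int_Kw_l\,d(\mu_{J_l}+\lambda_l)=\sum_l\I(\nu^l\mid\mu^l)\ge\I_a(\nu).
\]
Let $t<\I_a(\nu)$. The compact set on which the rate in \eqref{eq:blocks} is at most $t$ contains no such limit $(\lambda_l)$. By compactness there are $\epsilon>0$ and an open neighbourhood of this set which $(\lambda_{n,l})$ avoids whenever $n$ is large, $y\in\mathcal B_n$ and $\dist(\mu_y,\nu)<\epsilon$. By \eqref{eq:tail} and \eqref{eq:blocks}, $\prob(\dist(\mu_n,\nu)<\epsilon)\le e^{-tn^2+o(n^2)}$.

For the lower bound fix $\epsilon>0$ and a decomposition $\nu=\sum\nu^l$ of finite cost. The functions $w_l=U_{\mu^l}-U_{\nu^l}\ge0$ add up to $w$, so they vanish outside $K$. Therefore $\lambda_l=\mu_{J_l}-\frac1{2\pi}\Delta w_l$ is positive, $\lambda_l\prec\mu_{J_l}$, and $\I(\lambda_l\mid\mu_{J_l})=\I(\nu^l\mid\mu^l)$ by \eqref{eq:energy}.

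Suppose that $y\in\mathcal B_n$ and $\lambda_{n,l}\to\lambda_l$ for all $l$. By Lemma~\ref{lem:add}, every limit $\lambda$ of $\mu_y$ has $U_\lambda=U_\nu$ outside $\Gamma_\tau$. The area of $\Gamma_\tau$ tends to zero with $\tau$, and potentials of probability measures on $B$ are uniformly bounded in $L^2(B)$. So for small $\tau$ the difference $U_\lambda-U_\nu$ is small in $L^1$, and $\dist(\lambda,\nu)\le\epsilon/2$. Consequently, on $\mathcal E_n$ and for large $n$, we have $\dist(\mu_n,\nu)<\epsilon$ whenever $(\lambda_{n,l})$ lies in a suitable fixed neighbourhood of $(\lambda_l)$. The lower bound follows from \eqref{eq:tail} and \eqref{eq:blocks}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:speed}]
Apply the last paragraph with $\nu=\mu$ and $w_l=0$. It shows that, on $\mathcal E_n$, the inequality $\dist(\mu_n,\mu)>\epsilon$ forces $(\lambda_{n,l})$ out of a fixed neighbourhood of $(\mu_{J_l})$. This point is the only zero of the good rate function in \eqref{eq:blocks}, which gives the upper bound.

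For the lower bound choose a closed disc $K\subset\Psi((x_0,x_1)\times(-1,1))$ which misses all $S_{x_l}$, and a non-zero smooth $\chi\ge0$ supported in $K$. For small $r$ put
\[
w=\kappa r^2\chi(z)\bigl(1+\cos(\re z/r)\bigr),\qquad \nu=\mu-\tfrac1{2\pi}\Delta w .
\]
If the constant $\kappa>0$ is small, then $\Delta w\le2\pi\mu^1$. Assigning the whole change to the first sheet gives $\I_a(\nu)\le2\max w=O(r^2)$, by \eqref{eq:energy}. Integrating $r\cos(\re z/r)$ against $\nu-\mu$ gives $\frac{\kappa r}{4\pi}(\int\chi\,dA+o(1))$. So $\dist(\nu,\mu)>2\epsilon$ when $r$ is a large constant multiple of $\epsilon$. Now apply Theorem~\ref{thm:sheets}.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}
The symbol in Figure 1 of \cite{GS} is $a(x,z)=iz^{-1}+1-2x+\frac i4z$. Here $\Psi(x,t)=1-2x+it$, so $[0,1]$ is simple, and $\mu$ has density $(2\pi)^{-1}(1-(\im z)^2)^{-1/2}$ on the square $[-1,1]^2$. Remove the constant density $1/(2\pi)$ from the unit disc and spread it uniformly over $|z|<r$. The resulting measure has finite rate. So, for fixed $r,\epsilon>0$, at least $(\frac12-\epsilon)n$ eigenvalues lie in $|z|<r$ with probability at least $e^{-O(n^2)}$.

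More generally, let $[0,1]$ be simple. Theorem~\ref{thm:ldp} for bounded $X$, Lemma~\ref{lem:approx} and a diagonal argument show that every $\nu\prec\mu$ is the limiting eigenvalue distribution of $T_n(a)+E_n$ for some tridiagonal $E_n$ with $\|E_n\|\to0$.
\end{example}

\begin{example}
The symbols
\[
a_m(x,z)=z^{-1}+i\cos(m\pi x)+z,\qquad m=1,2,\dots,
\]
all have the same measure $\mu$, supported on the rectangle $[-2,2]+i[-1,1]$. The symbol $a_m$ has $m$ sheets, each equal to $\mu/m$. Let $K$ lie in the open rectangle, and let $\nu$ be as in Theorem~\ref{thm:sheets} for $a_m$. Since $\Sigma$ is concave on measures of a given mass, the best decomposition is $\nu^l=\nu/m$. Hence
\[
\I_{a_m}(\nu)=\frac{\Sigma(\mu)-\Sigma(\nu)}m .
\]
The rate thus detects the number of sheets, which the limiting law does not.
\end{example}

\begin{example}
For $a(x,z)=z^{-1}+i(x-x^3)+z$, the condition $\nu\prec\mu$ is not sufficient, even when $U_\nu$ is uniformly close to $U_\mu$. There are two sheets, separated at $x=1/\sqrt3$, and they cover the same rectangle. The ratio of their densities tends to $2$ at its lower side and to $1$ at its upper side. So $d\mu^1/d\mu$ has non-zero gradient at some interior point.

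Choose a holomorphic coordinate $\omega$, centred at this point, in which $\mu$ has density $1+O(|\omega|^2)$. In this coordinate the density of $\mu^1$ has non-zero gradient at $0$. Define $\nu$ by removing from $\mu$ the constant density $1-Cr^2$ on $|\omega|\le r$ and spreading this mass uniformly over $|\omega|\le r^3$. Then $w=U_\mu-U_\nu$ is a non-negative radial function of $\omega$, supported in $|\omega|\le r$ and of size $O(r^2\log(1/r))$. Thus $\nu\prec\mu$, the energy of $\nu$ is finite, and Theorem~\ref{thm:sheets} applies for small $r$.

Suppose that $\nu=\nu^1+\nu^2$ with $\nu^l\prec\mu^l$. Then $U_{\mu^1}-U_{\nu^1}$ is supported in $|\omega|\le r$. Since $\omega$ is harmonic,
\[
\int_{|\omega|\le r}\omega\,d\mu^1=\int_{|\omega|\le r}\omega\,d\nu^1 .
\]
The left-hand side has exact order $r^4$. The right-hand side has modulus at most $\int_{|\omega|\le r}|\omega|\,d\nu=O(r^5)$. For small $r$ this is a contradiction. So $\I_a(\nu)=\infty$, and no tridiagonal perturbation of vanishing norm produces $\nu$.
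\end{example}

For overlapping sheets we do not know the rate outside the range of Theorem~\ref{thm:sheets}. The obstacle is \eqref{eq:min}, which gives no comparison with the blocks once $W$ exceeds $G$. We also leave open whether Theorem~\ref{thm:speed} extends to the banded model of \cite[Section 4]{GS}.

\end{document}
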